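# A Short Proof of the Error Rate for Geometrical Topic Model Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ke (2016) estimates the topic matrix of a probabilistic topic model from entrywise ratios of singular vectors, and derives an $\ell_1$ error rate from a random matrix analysis of these ratios. We prove this rate without random matrix theory. The estimator divides by the leading singular vector and later multiplies by it, and the small denominators cancel when the two operations are analyzed together. The remaining noise is controlled by the fact that changing one word barely moves the Gram matrix of the corpus. The argument gives a somewhat better bound under weaker hypotheses. We also make explicit an alignment of coordinates that the original statement needs but leaves implicit.

## 1. Introduction

A topic model describes many documents through a few distributions on the vocabulary. In the pLSI model [7] there are $p$ words, $K$ topics and $n$ documents of length $N$. The columns of $A=[A_1,\dots,A_K]\in\mathbb R^{p,K}$ and of $W\in\mathbb R^{K,n}$ are non-random probability vectors. We observe the word frequencies $D=[d_1,\dots,d_n]$, whose columns are independent, with
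$$
Nd_i\sim \mathrm{Multinomial}(N,d_i^0),\qquad D_0=[d_1^0,\dots,d_n^0]=AW. \tag{1}
$$

Ke [10] found that the entrywise ratios of the left singular vectors of $D_0$ lie in a simplex from which $A$ can be read off, and built an estimator on this fact. The main theorem of that paper [10, Theorem 1] bounds the $\ell_1$ error of the estimator, given sufficiently accurate estimates of the vertices.

The route taken in [10] is to bound the total squared error of all the ratios (Lemma 4 there). That bound rests on the matrix Bernstein inequality and the sin-theta theorem, and the dependence among the entries of $D-D_0$ is singled out as a difficulty. Later work [4, 11, 12, 15, 16] studies modified estimators under other conditions, mostly through row-by-row bounds on singular vectors. This yields the minimax rate [11, 12], at the price of a considerably longer analysis.

We show that the theorem of [10] needs neither kind of bound. There are two reasons.

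- **The ratios matter only through a weighted average.** The estimator multiplies the error at word $j$ by the $j$th entry of the leading singular vector, which is the denominator of the ratio. Rare words therefore need no separate treatment. The final normalization of the columns then multiplies the error by a factor of order $\|A_k\|\le1$.
- **After these gains, a crude noise bound is enough.** The matrix $n^{-1}DD^T$ is a function of $Nn$ independent words, and each word moves it by $O(1/(Nn))$ in Frobenius norm. The scalar bounded differences inequality applies, and the dependence among entries plays no role.

Sections 2 and 3 recall the simplex and the estimator. Section 4 states four lemmas and the theorem. Section 5 discusses related work and the alignment of coordinates, and Section 6 gives all the proofs.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_k(\cdot)$ for the $k$th largest eigenvalue, and $L=\log(n\vee p)$.

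## 2. The simplex in the noiseless case

The construction in this section is from [10]. Let $\Xi=[\xi_1,\dots,\xi_K]$ and $\hat\Xi=[\hat\xi_1,\dots,\hat\xi_K]$ contain the leading left singular vectors of $D_0$ and $D$. They are the leading eigenvectors of
$$
G_0=n^{-1}D_0D_0^T\qquad\text{and}\qquad G=n^{-1}DD^T .
$$
Both matrices have nonnegative entries, so we can and do take $\xi_1\ge0$ and $\hat\xi_1\ge0$. Write $\Xi=[\xi_1,X]$ and $\hat\Xi=[\hat\xi_1,\hat X]$, and let $x_j^T$ and $\hat x_j^T$ be the rows of $X$ and $\hat X$.

Under the conditions of Section 4, $A$ and $W$ have rank $K$, so $\Xi=AV$ for an invertible matrix $V$. Lemma 1 below shows that $\xi_1$ and the first column $V_1$ of $V$ are strictly positive. Define the *vertices* $v_k^*\in\mathbb R^{K-1}$ by writing row $k$ of $V$ as $V_1(k)\,(1,v_k^{*T})$, and put
$$
r_j=\frac{x_j}{\xi_1(j)},\qquad \pi_j(k)=\frac{V_1(k)A_k(j)}{\xi_1(j)} . \tag{2}
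$$
Dividing row $j$ of $\Xi=AV$ by $\xi_1(j)$ gives
$$
Q\pi_j=\begin{pmatrix}1\\ r_j\end{pmatrix},\qquad\text{where}\quad Q=\begin{pmatrix}1&\cdots&1\\ v_1^*&\cdots&v_K^*\end{pmatrix}. \tag{3}
$$
Thus $\pi_j$ is a probability vector, and it gives the barycentric coordinates of $r_j$. By (2), normalizing the vector $(\xi_1(j)\pi_j(k))_{j\le p}$ recovers $A_k$.

## 3. The SVD-based method

The estimator of [10] has a tuning parameter $s$ and five steps.

1. Obtain $\hat r_j$ by truncating each coordinate of $\hat x_j/\hat\xi_1(j)$ to $[-L,L]$.
2. From $\hat r_1,\dots,\hat r_p$, compute estimated vertices $\hat v_1^*,\dots,\hat v_K^*$ by some algorithm. Form $\hat Q$ from them as in (3).
3. Solve $\hat Q\tilde\pi_j=(1,\hat r_j^T)^T$. Let $\hat\pi_j$ be the positive part of $\tilde\pi_j$, normalized to sum to one.
4. Set $\hat A_k^*(j)=\hat\xi_1(j)\hat\pi_j(k)$.
5. Replace all but the $s$ largest entries of $\hat A_k^*$ by zero, and normalize to sum to one. The result is $\hat A_k$.

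Degenerate cases may be settled arbitrarily. If $\hat\xi_1(j)=0$, let $\hat r_j$ be any point. If $\hat Q$ is singular, or Step 5 meets a zero vector, let the affected $\hat A_k$ be any probability vectors.

## 4. Asymptotic analysis

We use the conditions of [10]. The number $K\ge2$ is fixed, $n,p\to\infty$, and no row of $A$ is zero. Let $\Sigma_A=A^TA$ and $\Sigma_W=n^{-1}WW^T$. For a positive sequence $\beta=\beta_p$,
$$
\beta^{-1}\Sigma_A\to\Sigma_0,\qquad \Sigma_0\text{ nonnegative, nonsingular and irreducible}. \tag{4}
$$
With $\tilde\Sigma_W=\Sigma_0^{1/2}\Sigma_W\Sigma_0^{1/2}$ and constants $c_1,c_2>0$,
$$
\lambda_K(\Sigma_W)\ge c_1,\qquad \lambda_1(\tilde\Sigma_W)-\lambda_2(\tilde\Sigma_W)\ge c_2 . \tag{5}
$$
All statements below assume (1), (4) and (5), with $n$ and $p$ large. We fix an arbitrary constant $C_0>0$. The letters $c$ and $C$ denote positive constants that depend only on $K,\Sigma_0,c_1,c_2,C_0$.

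**Definition 1.** Let $h_{\min}$ and $h_{\max}$ be the smallest and largest row sums of $A$. Let $s_p=\max_k\|A_k\|_0$, and let $\gamma_n$ be the largest row sum of $D_0$. The two rates in [10] are
$$
\epsilon_n=\frac{L^2}{h_{\min}}\left(\frac{\sqrt{s_ph_{\max}}}{\sqrt{Nn}}+\frac{\gamma_n\vee1}{Nn\sqrt\beta}\right),\qquad
\rho_n=\frac{h_{\max}}{h_{\min}}\left(\frac{s_p\sqrt{h_{\max}}}{\sqrt{Nn\beta}}+\frac{(\gamma_n\vee1)\sqrt{s_p}}{Nn\beta}\right)L^2 .
$$
Our proof produces a third rate,
$$
\delta_n=\sqrt{\frac p\beta}\left(\sqrt{\frac{L}{Nn}}+\frac{\gamma_n}{Nn}\right).
$$

**Lemma 1 (Population quantities).** We have $\lambda_1(G_0)-\lambda_2(G_0)\ge c\beta$, $\lambda_K(G_0)\ge c\beta$ and $\lambda_{K+1}(G_0)=0$. Moreover,
$$
c\le\sqrt\beta\,V_1(k)\le C\quad(1\le k\le K),\qquad \|Q\|+\|Q^{-1}\|\le C .
$$
Consequently $\xi_1>0$, $\sqrt\beta\,\|\xi_1\|_1\le C$ and $\max_j\|r_j\|\le C$.

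**Lemma 2 (The Gram matrix).** With probability at least $1-(n\vee p)^{-4}$,
$$
\|G-G_0\|\le 6\sqrt{\frac{L}{Nn}}+\frac{\gamma_n}{Nn}.
$$

The other two lemmas are deterministic. For a $(K-1)\times(K-1)$ orthogonal matrix $O$ and a permutation $\omega$, define
$$
\nu(O,\omega)=\max_k\|\hat v_k^*-Ov^*_{\omega(k)}\|,\qquad e_j=\min\{1,\|\hat r_j-Or_j\|\},
$$
$$
\Delta(O)=\sqrt\beta\,\sum_{j=1}^p\Big(|\hat\xi_1(j)-\xi_1(j)|+\xi_1(j)\,e_j\Big).
$$
The weighted error $\Delta(O)$ takes the place of the sum $\sum_j\|\hat r_j-Or_j\|^2$ studied in [10].

**Lemma 3 (Cancellation).** For every orthogonal $O$,
$$
\Delta(O)\le C\sqrt{p\beta}\,\Big(\|\hat\xi_1-\xi_1\|+\|\hat X-XO^T\|_F\Big).
$$

**Lemma 4 (Reconstruction).** If $s\ge s_p$, then for every orthogonal $O$, every $\omega$ and every output of Step 2,
$$
\sum_{k=1}^K\|\hat A_k-A_{\omega(k)}\|_1\le C\big(\Delta(O)+\nu(O,\omega)\big).
$$

The vectors $\xi_2,\dots,\xi_K$ have arbitrary signs, and (5) does not separate their singular values. Estimated and true vertices can therefore be compared only after their coordinate systems have been matched. In [10], an orthogonal matrix is introduced for this purpose in Lemma 4 and then suppressed in Theorem 1. It cannot simply be dropped (see Section 5), so we keep it and allow each of the natural choices.

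**Definition 2.** An orthogonal matrix $O$, possibly random, is an *alignment* if at least one of the following holds.

- (a) $O$ minimizes $\|\hat X-XO^T\|_F$.
- (b) $\sum_j\|\hat r_j-Or_j\|^2\le C_0\epsilon_n^2$.
- (c) $O=I$, $\hat\xi_k^T\xi_k\ge0$ for all $k$, and consecutive eigenvalues of $\tilde\Sigma_W$ differ by at least $c_2$.

Choice (a) always exists and assumes nothing about the noise. Choice (b) is the property that specifies the matrix in [10]. We include it so that the hypothesis of [10] is covered for that matrix too, but we never use the assertion that such a matrix exists. Choice (c) is the case where matching signs is enough.

**Theorem 1 (Error rate).** Let $s\ge s_p$. Suppose that, with probability $1-o((n\vee p)^{-2})$, Step 2 achieves $\nu(O,\omega)\le C_0\epsilon_n$ for some alignment $O$ and permutation $\omega$. Then, with probability $1-o((n\vee p)^{-2})$,
$$
\sum_{k=1}^K\|\hat A_k-A_{\omega(k)}\|_1\le C\rho_n . \tag{6}
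$$
Moreover, without any hypothesis on Step 2, the following holds with probability at least $1-(n\vee p)^{-4}$: for every $\omega$ and every alignment $O$ of type (a) or (c),
$$
\sum_{k=1}^K\|\hat A_k-A_{\omega(k)}\|_1\le C\big(\delta_n+\nu(O,\omega)\big). \tag{7}
$$

The bound (6) is the conclusion of [10, Theorem 1]. That theorem asks for the smaller vertex error $C_0p^{-1/2}\epsilon_n$. It also assumes $s\le Cs_p$, $N\to\infty$, and the presence of anchor words and pure documents. Our proof uses none of these.

**Remark.** The rate $\delta_n$ does not involve $h_{\min}$. When $\beta\asymp h_{\max}\asymp h_{\min}\asymp1/p$, the inequality $\gamma_n\le nh_{\max}$ gives $\delta_n=O\big(p\sqrt{L/(Nn)}+1/N\big)$. Up to logarithms, the rate given in [10] for this case is $p/\sqrt{Nn}+p^{3/2}/(Nn)+\sqrt p/N$.

## 5. Discussions

The estimator, the simplex and the rate $\rho_n$ are due to Ke [10], and entrywise ratios of eigenvectors originate in Jin's SCORE [9]. Lemma 1 is a quantitative Perron argument that plays the part of [10, Lemma 3]. The perturbation of barycentric coordinates in Lemma 4 is a standard step in this literature, as in [12].

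Bounding the Frobenius error of empirical moments by bounded differences is also an established device [1, 8]. Ruffini, Casanellas and Gavaldà [14] apply it word by word to a co-occurrence matrix, and Lemma 2 is essentially their argument applied to $G$. The formula for $EG$ appears in [11], and the observation $p\le Ks_p$ in [15, Remark 7]. Weights that undo a row normalization are familiar from degree-corrected network models [5].

Our contribution is the passage through $\Delta(O)$ in Lemmas 3 and 4, which makes these simple tools sufficient for the full rate. We do not reprove the unweighted bound [10, Lemma 4], or the separate result on one particular vertex algorithm [10, Theorem 2]. Our comparison with [10] relies on the account in its main text, since its proofs are in a supplement that we have not seen.

Finally, the following example shows that some alignment is necessary. It is not used in the proofs. Let $K=2$, and split $p=3m$ words into equal groups $J_1,J_2,J_3$. Let $A_1$ be uniform on $J_1\cup J_2$ and $A_2$ uniform on $J_2\cup J_3$. Take pure documents in proportions $8/13$ and $5/13$, with $N=n=13p^2$ and $s=p$. Then (4) and (5) hold, and $\rho_n\to0$. On the three groups, $\xi_1$ takes the values $(2,3,1)/\sqrt{14m}$ and $\xi_2$ the values $(4,-1,-5)/\sqrt{42m}$. Hence $(v_1^*,v_2^*)=(2,-5)/\sqrt3$.

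Suppose that Step 2 returns exactly these vertices, but $\hat\xi_2$ is signed so that $\hat\xi_2^T\xi_2\le0$. Then $O=-1$ is of type (a), and Section 6.5 gives $\Delta(-1)\to0$ in probability. So for all but $o(p)$ words of $J_1$, we have $\hat\xi_1(j)/\xi_1(j)\to1$, $\hat r_j\to-2/\sqrt3$ and $\hat\pi_j\to(3/7,4/7)$. Both estimated topics thus keep a non-vanishing mass on $J_1$, where $A_2$ is zero. The estimator is inconsistent although $\nu(I,\mathrm{id})=0$.

## 6. Proofs

We use two general results.

**Bounded differences.** Let $f$ be a bounded real function of $M$ independent variables, and let $f^{(t)}$ be its value when the $t$th variable is resampled independently. The Efron–Stein inequality [2, Theorem 3.1] states that $\mathrm{Var}(f)\le\frac12\sum_tE(f-f^{(t)})^2$. If changing any one variable changes $f$ by at most $b$, McDiarmid's inequality [13] states that $P(f>Ef+u)\le\exp\{-2u^2/(Mb^2)\}$ for $u>0$.

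**Davis–Kahan** ([3], in the form of [17, Theorem 2]). Let $S$ and $\hat S$ be symmetric $p\times p$ matrices. Let $U$ and $\hat U$ contain orthonormal eigenvectors for their eigenvalues with indices $a,\dots,b$, where $b<p$. Suppose $g=\min\{\lambda_{a-1}(S)-\lambda_a(S),\,\lambda_b(S)-\lambda_{b+1}(S)\}>0$, with $\lambda_0=\infty$. Then
$$
\min_{O\text{ orthogonal}}\|\hat U-UO^T\|_F\le 2^{3/2}\sqrt{b-a+1}\;\|\hat S-S\|/g .
$$
If $a=b$ and $\hat U^TU\ge0$, the minimum is attained at $O=1$.

### 6.1. Proof of Lemma 1

By (4), $\Sigma_0$ is positive definite, and $\|\Sigma_W\|\le1$ always holds. The nonzero eigenvalues of $G_0=A\Sigma_WA^T$ are those of $\Sigma_A^{1/2}\Sigma_W\Sigma_A^{1/2}=\beta(\tilde\Sigma_W+o(1))$. Hence
$$
\lambda_k(G_0)=\beta\big(\lambda_k(\tilde\Sigma_W)+o(1)\big),\qquad 1\le k\le K. \tag{8}
$$
Together with (5), this gives the claims on eigenvalues, and also $\lambda_1(G_0)\le C\beta$.

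Since $V^T\Sigma_AV=\Xi^T\Xi=I$, all singular values of $\sqrt\beta\,V$ lie in $[c,C]$. Cancelling the injective matrix $A$ from $\lambda_1(G_0)\xi_1=G_0\xi_1$ gives
$$
\lambda_1(G_0)V_1=\Sigma_WA^T\xi_1=\Sigma_W\Sigma_AV_1 .
$$
The middle expression shows that $V_1\ge0$. All terms in the last expression are therefore nonnegative. Keeping just one of them, and using $\Sigma_W(k,k)\ge c_1$, we get
$$
C\beta\,V_1(k)\ \ge\ \Sigma_W(k,k)\,\Sigma_A(k,l)\,V_1(l)\ \ge\ c\beta\,V_1(l)\qquad\text{whenever }\Sigma_0(k,l)>0 .
$$
By irreducibility, any two indices are joined by a chain of at most $K-1$ such pairs. So all entries of $V_1$ are comparable to each other, and hence to $\|V_1\|\asymp\beta^{-1/2}$.

The bounds on $Q$ now follow from $Q^T=\mathrm{diag}(V_1)^{-1}V$. The vector $\xi_1=AV_1$ is positive because $A$ has no zero row, and $\|\xi_1\|_1=\|V_1\|_1$. Finally, $\|r_j\|\le\|Q\|$ by (3). ∎

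### 6.2. Proof of Lemma 2

The multinomial covariance satisfies $0\preceq\mathrm{Cov}(d_i)\preceq N^{-1}\mathrm{diag}(d_i^0)$. Since $EG-G_0=n^{-1}\sum_i\mathrm{Cov}(d_i)$, it follows that $\|EG-G_0\|\le\gamma_n/(Nn)$.

Regard $G$ as a function of the $M=Nn$ independent words. Changing one word replaces one column $d$ of $D$ by a probability vector $d'$ with $\|d-d'\|\le\sqrt2/N$. In Frobenius norm, $G$ then moves by
$$
n^{-1}\|dd^T-d'd'^T\|_F\le n^{-1}(\|d\|+\|d'\|)\,\|d-d'\|\le\sqrt8/M .
$$
Summing the Efron–Stein inequality over the entries of $G$ gives $E\|G-EG\|_F^2\le4/M$. McDiarmid's inequality, with $f=\|G-EG\|_F$ and $u=4\sqrt{L/M}$, now gives
$$
P\Big(\|G-EG\|_F>2/\sqrt M+4\sqrt{L/M}\Big)\le e^{-4L}.
$$
The lemma follows, since $L\ge1$ and $\|\cdot\|\le\|\cdot\|_F$. ∎

### 6.3. Proof of Lemma 3

Fix $j$, and write $u=\xi_1(j)$ and $\hat u=\hat\xi_1(j)$. The truncation in Step 1 is the projection onto the cube $[-L,L]^{K-1}$. This cube contains $Or_j$, because $\|r_j\|\le C\le L$, so the truncation does not increase the distance to $Or_j$. Using $x_j=ur_j$, we obtain
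$$
\hat u\,e_j\le\|\hat x_j-\hat u\,Or_j\|\le\|\hat x_j-Ox_j\|+C|\hat u-u| .
$$
This also holds when $\hat u=0$. Since $e_j\le1$,
$$
u\,e_j\le \hat u\,e_j+|\hat u-u|\le\|\hat x_j-Ox_j\|+C|\hat u-u| .
$$
Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

### 6.4. Proof of Lemma 4

Relabel the topics so that $\omega$ is the identity, and write $\nu=\nu(O,\omega)$. The loss never exceeds $2K$, so we may assume that $\nu$ is below a small constant.

We use the following fact twice. For a probability vector $y$ and a vector $z\ge0$,
$$
\Big\|\frac{z}{\|z\|_1}-y\Big\|_1\le\big|1-\|z\|_1\big|+\|z-y\|_1\le2\|z-y\|_1 . \tag{9}
$$
If $z=0$, this remains true with any probability vector in place of $z/\|z\|_1$.

*Step 3.* The matrix $Q_O=\mathrm{diag}(1,O)\,Q$ has the same singular values as $Q$, and $\|\hat Q-Q_O\|\le\sqrt K\nu$. As $\nu$ is small, Lemma 1 gives $\|\hat Q^{-1}\|\le C$. By (3),
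$$
\hat Q(\tilde\pi_j-\pi_j)=\begin{pmatrix}0\\ \hat r_j-Or_j\end{pmatrix}+(Q_O-\hat Q)\pi_j ,
$$
so $\|\tilde\pi_j-\pi_j\|_1\le C(\|\hat r_j-Or_j\|+\nu)$. Taking the positive part does not increase the distance to $\pi_j$, and by (9) normalizing at most doubles it. Since also $\|\hat\pi_j-\pi_j\|_1\le2$, we conclude that
$$
\|\hat\pi_j-\pi_j\|_1\le C(e_j+\nu).
$$

*Step 4.* Put $z_k=\hat A_k^*/V_1(k)$. By (2) and Lemma 1,
$$
\begin{aligned}
\sum_k\|z_k-A_k\|_1
&\le C\sqrt\beta\sum_j\big\|\hat\xi_1(j)\hat\pi_j-\xi_1(j)\pi_j\big\|_1\\
&\le C\sqrt\beta\sum_j\Big(|\hat\xi_1(j)-\xi_1(j)|+\xi_1(j)(e_j+\nu)\Big)\le C\big(\Delta(O)+\nu\big).
\end{aligned}
$$

*Step 5.* This step is unaffected by positive scaling, so we may apply it to $z_k\ge0$. The vector $z_k'$ that retains the $s$ largest entries of $z_k$ is a best $s$-sparse approximation to $z_k$ in $\ell_1$. Since $A_k$ is $s$-sparse, $\|z_k'-z_k\|_1\le\|A_k-z_k\|_1$. By (9),
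$$
\|\hat A_k-A_k\|_1\le2\|z_k'-A_k\|_1\le4\|z_k-A_k\|_1 .
$$
Summing over $k$ completes the proof. ∎

### 6.5. Proof of Theorem 1

Work on the event of Lemma 2. Apply the Davis–Kahan theorem to $G_0$ and $G$, for the index sets $\{1\}$ and $\{2,\dots,K\}$. Both gaps are at least $c\beta$ by Lemma 1, and $\hat\xi_1^T\xi_1\ge0$. Hence, for $O$ of type (a),
$$
\sqrt{p\beta}\,\Big(\|\hat\xi_1-\xi_1\|+\|\hat X-XO^T\|_F\Big)\le C\sqrt{p/\beta}\;\|G-G_0\|\le C\delta_n . \tag{10}
$$
For type (c), (8) allows us to apply Davis–Kahan to each index separately, and (10) holds again. In both cases Lemma 3 gives $\Delta(O)\le C\delta_n$, and Lemma 4 gives (7).

For type (b), every $e_j$ is at most $C\epsilon_n$. Lemma 1 and the bound on $\|\hat\xi_1-\xi_1\|$ in (10) give
$$
\Delta(O)\le\sqrt{p\beta}\,\|\hat\xi_1-\xi_1\|+C\epsilon_n\sqrt\beta\,\|\xi_1\|_1\le C(\delta_n+\epsilon_n).
$$
So for any alignment with $\nu(O,\omega)\le C_0\epsilon_n$, Lemma 4 bounds the loss by $C(\delta_n+\epsilon_n)$.

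It remains to compare the rates. We have
$$
p\le Ks_p,\qquad 1\le s_ph_{\max},\qquad \beta\le C\|A_1\|^2\le C\min\{1,\ s_ph_{\max}^2\}.
$$
The first inequality holds because $A$ has no zero row, the second because $A_1$ sums to one, and the third by (4). It follows that $\sqrt p\le Cs_p\sqrt{h_{\max}}$ and $\sqrt{p/\beta}\le C\sqrt{s_p}/\beta$. Comparing term by term gives $\delta_n\le C\rho_n$. Also $\rho_n=h_{\max}\sqrt{s_p/\beta}\;\epsilon_n\ge c\,\epsilon_n$. This proves (6). ∎
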